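# Stackelberg–Nash null controllability of the heat equation with rough and degenerate surface diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the anisotropic heat equation with dynamic boundary conditions, controlled inside the domain by one leader and two followers, and we ask how much surface diffusion the leader needs. The bulk matrix is $C^1$ and elliptic, and the followers share an observation region that meets the leader's control region. The surface matrix is merely measurable and has size $\operatorname{dist}(x,\Sigma)^\gamma$, where $\Sigma$ is a closed submanifold of the boundary of positive codimension. The surface drift is $O(\operatorname{dist}(x,\Sigma)^{\gamma/2})$. For targets that decay fast enough at the final time, we prove Stackelberg–Nash null controllability in any time when $0\le\gamma<1$. We prove it for every $\gamma$ when $\Sigma$ is finite and the coefficients do not depend on time. It fails in small time in a ball when $\gamma\ge1$ and $\Sigma$ is an equatorial sphere of positive dimension. We also obtain global null controllability, without followers, for a strongly monotone, Lipschitz and $C^1$ surface flux.

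## 1. Introduction

When several agents act on one diffusion process, their objectives usually compete. In the Stackelberg–Nash strategy, a leader announces a control and the followers answer with a Nash equilibrium. Díaz and Lions [10] studied this strategy for approximate controllability. Araruna, Fernández-Cara and Santos [3] obtained exact results by Carleman estimates.

With dynamic boundary conditions, the boundary stores and conducts heat. Null controllability in this setting is due to Maniar, Meyries and Schnaubelt [18]. Drift terms were added in [16], and a Carleman estimate for anisotropic matrices was proved in [1]. The work closest to ours is that of Boutaayamou, Maniar and Oukdach [5], who established Stackelberg–Nash null controllability for a symmetric, time-independent, $C^1$ and uniformly elliptic surface matrix. A stochastic version appears in [20], and a local result for quasilinear equations in [11].

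As far as we know, the available results on interior null controllability in dimension $N\ge2$ all assume a regular and uniformly elliptic surface matrix. The survey [8] explains the reason: the Carleman computation produces a tangential gradient on the boundary, which is absorbed by means of the surface equation.

In this paper we ask what happens if the surface is an irregular composite whose conductivity vanishes somewhere. We obtain three answers.

* No regularity of the surface matrix is needed, in space or in time, and it may vanish to any order $\gamma<1$ along a submanifold.
* Vanishing to order $\gamma=1$ along one circle can already create a positive minimal control time.
* For time-independent coefficients, isolated zeros of any finite order are harmless.

The last two statements differ from the usual behavior of degenerate parabolic equations. For $\partial_t-\partial_x(x^\gamma\partial_x)$, controlled away from the origin, the threshold is $\gamma=2$; see [6].

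We use a Carleman estimate only in the bulk. It shows that a poorly observed solution concentrates in a thin boundary layer. Local Poincaré inequalities then force such a solution to dissipate much energy, so the surface matrix is never differentiated. At an isolated zero we use a weight that is nearly homogeneous of degree slightly less than one, which makes the layer thinner where the surface diffusion is missing.

Section 2 formulates the problem and states the main results. Section 3 contains the functional setting, and Section 4 treats the Nash equilibrium. The main results are proved in Section 5. Section 6 is devoted to a quasilinear boundary condition.

## 2. The problem and the main results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $\omega,\omega_1,\omega_2\Subset\Omega$ and $\omega_d\subset\Omega$ be open sets with
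$$\omega\cap\omega_d\neq\emptyset .$$
For $T>0$ and $Y_0\in\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, consider
$$
\begin{cases}
\partial_ty-\operatorname{div}(\mathcal A\nabla y)+B\cdot\nabla y+ay=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2}&\text{in }\Omega\times(0,T),\\
\partial_ty_\Gamma-\operatorname{div}_\Gamma(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial_\nu^{\mathcal A}y+B_\Gamma\cdot\nabla_\Gamma y_\Gamma+by_\Gamma=0&\text{on }\Gamma\times(0,T),\\
Y(0)=Y_0 .
\end{cases}\tag{2.1}
$$
Here $y_\Gamma$ is the trace of $y$, $Y=(y,y_\Gamma)$ and $\partial_\nu^{\mathcal A}y=\mathcal A\nabla y\cdot\nu$.

Let $\Sigma\subset\Gamma$ be a nonempty compact smooth submanifold without boundary, with $0\le\dim\Sigma\le N-2$. For $\gamma\ge0$ put
$$\kappa(x)=\operatorname{dist}(x,\Sigma)^\gamma\qquad(\kappa\equiv1\text{ if }\gamma=0).$$
We make the following assumptions, for some constant $C_0$.

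**(i)** $\mathcal A\in C^1(\overline\Omega;\mathbb R^{N\times N})$ is symmetric and uniformly elliptic. The functions $a,b,B$ are measurable in $(x,t)$ and bounded by $C_0$.

**(ii)** The linear map $\mathcal A_\Gamma(x,t):T_x\Gamma\to T_x\Gamma$, which need not be symmetric, and the vector $B_\Gamma(x,t)\in T_x\Gamma$ are measurable, with
$$\mathcal A_\Gamma\xi\cdot\xi\ge C_0^{-1}\kappa|\xi|^2,\qquad|\mathcal A_\Gamma|\le C_0\kappa,\qquad|B_\Gamma|\le C_0\sqrt\kappa .\tag{2.2}$$

We distinguish two cases.

**(I)** $0\le\gamma<1$.

**(II)** $\gamma\ge1$, the set $\Sigma$ is finite, and all coefficients are independent of $t$.

Given $\alpha_i,\mu_i>0$ and targets $y_{i,d}\in L^2(\omega_d\times(0,T))$, the followers' costs are
$$J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_0^T\!\!\int_{\omega_d}|y-y_{i,d}|^2+\frac{\mu_i}2\int_0^T\!\!\int_{\omega_i}|v_i|^2,\qquad i=1,2.$$
A pair $(v_1,v_2)$ is a *Nash equilibrium* associated with $f$ if each $v_i$ minimizes $J_i$ over $L^2(\omega_i\times(0,T))$ when the other control is fixed.

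**Theorem 2.1.** *Assume* (i), (ii), *and either* (I) *or* (II). *Let $T,\alpha_i,\mu_i>0$. There are constants $C,K_1,k>0$ with the following property, where $\rho(t)=\exp(K_1(T-t)^{-k})$.*

*For every $Y_0\in\mathbb L^2$ and all targets with $\rho y_{i,d}\in L^2(\omega_d\times(0,T))$, there is a leader $f\in L^2(\omega\times(0,T))$ whose unique Nash equilibrium yields $Y(T)=0$. Among such leaders there is one of minimal norm, and it satisfies*
$$\|f\|_{L^2}\le C\big(\|Y_0\|_{\mathbb L^2}+\|\rho y_{1,d}\|_{L^2}+\|\rho y_{2,d}\|_{L^2}\big).$$

For $\dim\Sigma\ge1$, the restriction $\gamma<1$ cannot be relaxed.

**Theorem 2.2.** *Let $\Omega$ be the unit ball of $\mathbb R^N$, $N\ge3$. Let $\Sigma=\Gamma\cap(\mathbb R^{j+1}\times\{0\})$ with $1\le j\le N-2$, and let $\gamma\ge1$. Take $\mathcal A=I$, $\mathcal A_\Gamma=\kappa I$ and no lower order terms. There is $c>0$ such that, if*
$$\omega\cup\omega_1\cup\omega_2\subset\{|x|<\varrho_0\},\qquad \varrho_0<1,\qquad T<c\log(1/\varrho_0),$$
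*then some $Y_0\in\mathbb L^2$ cannot be steered to zero at time $T$ by any $L^2$ controls $f,v_1,v_2$. In particular, Stackelberg–Nash null controllability fails for all costs and targets.*

**Remark 2.3.** (a) Theorem 2.1 allows $\omega_1=\omega_2=\emptyset$, so it contains ordinary null controllability from any nonempty open set $\omega\Subset\Omega$. Its constants depend on $\mathcal A_\Gamma,B_\Gamma,B,a,b$ only through $C_0$.

(b) The linear setting of [5] is contained in the case $\gamma=0$, and we do not need $\mu_i$ to be large. On the other hand, our weight has $k>2$, whereas the one constructed in [5] has $k=1$.

## 3. Preliminaries

We regard an element of $\mathbb L^2$ as one function on $\overline\Omega$, square integrable for the measure $dm=dx+d\sigma$, where $d\sigma$ is the surface measure. Its norm is written $\|\cdot\|$. Set
$$Du=\nabla u\ \text{ in }\Omega,\qquad Du=\sqrt\kappa\,\nabla_\Gamma u\ \text{ on }\Gamma .$$
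Let $\mathbb V$ be the completion of $C^\infty(\overline\Omega)$ for the norm $(\|u\|^2+\|Du\|^2)^{1/2}$. Since $\kappa$ is locally bounded below outside the null set $\Sigma$, the space $\mathbb V$ injects into $\mathbb L^2$. The injection is dense and compact. Moreover, $\mathbb V$ contains $H_0^1(\Omega)$ and is stable under multiplication by smooth functions.

Define $A(t):\mathbb V\to\mathbb V'$ by
$$\langle A(t)u,v\rangle=\int\big(\mathbf ADu\cdot Dv+(\mathbf B\cdot Du)v+\mathbf cuv\big)\,dm ,$$
where $(\mathbf A,\mathbf B,\mathbf c)$ equals $(\mathcal A,B,a)$ in $\Omega$ and $(\mathcal A_\Gamma/\kappa,B_\Gamma/\sqrt\kappa,b)$ on $\Gamma$. These coefficients are bounded and $\mathbf A$ is uniformly elliptic. System (2.1) means
$$y'+Ay=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2},\qquad y(0)=Y_0 .$$
By Lions' theorem, it has a unique solution in $L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V')\subset C([0,T];\mathbb L^2)$, with the usual energy estimate. The same holds for backward equations governed by $A^*$.

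We write $L=\operatorname{div}(\mathcal A\nabla\,\cdot)$, $|\xi|_{\mathcal A}^2=\mathcal A\xi\cdot\xi$ and $d(x)=\operatorname{dist}(x,\Gamma)$. Balls $B(x_0,h)$ are taken relative to $\overline\Omega$. For $x_0\in\Gamma$ let
$$P(x_0,h)=h^{\gamma-2}\ \text{ in case (I)},\qquad P(x_0,h)=h^{-1}+\kappa(x_0)h^{-2}\ \text{ in case (II)}.$$
In both cases $P\le Ch^{-2}$ for $h\le1$.

**Lemma 3.1.** *For $x_0\in\Gamma$, small $h$ and $u\in\mathbb V$,*
$$\inf_{c\in\mathbb R}\int_{B(x_0,h)}|u-c|^2dm\le\frac C{P(x_0,h)}\int_{B(x_0,Ch)}|Du|^2dm .$$

*Proof.* We may assume that $u$ is smooth. Integration along normals gives
$$\int_{B(x_0,h)}|u-c|^2dx\le Ch\int_{B(x_0,2h)}|u-c|^2d\sigma+Ch^2\int_{B(x_0,3h)}|\nabla u|^2dx .$$
It therefore suffices to bound $\inf_c\int_{B(x_0,2h)}|u-c|^2d\sigma$ by a suitable multiple of $\int_{B(x_0,Ch)}|Du|^2dm$.

The trace and Poincaré inequalities in $\Omega$ always give the factor $Ch$. If $\operatorname{dist}(x_0,\Sigma)\ge C'h$ with $C'$ large, then $\kappa$ is comparable to $\kappa(x_0)\ge h^\gamma$ near $x_0$, and Poincaré's inequality on $\Gamma$ gives the factor $Ch^2/\kappa(x_0)$. This settles such points $x_0$ in both cases. It also settles the other points in case (II), because there $\kappa(x_0)h^{-2}\le C/h$.

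Consider finally case (I) with $\operatorname{dist}(x_0,\Sigma)\le C'h$. Use a chart of $\Gamma$ in which $\Sigma\subset\{x_1=0\}$, so that $\kappa\ge c|x_1|^\gamma$. Take a cube $J\times Q'$ of side $Ch$ containing $B(x_0,2h)\cap\Gamma$. Choose an interval $J'\subset J$ of length $|J|/4$ on which $|x_1|\ge|J|/4$. Poincaré's inequality on $J'\times Q'$ gives the factor $Ch^{2-\gamma}$. For $x_1\in J$ and $\tilde x_1\in J'$,
$$|u(x_1,x')-u(\tilde x_1,x')|^2\le\int_J|t|^{-\gamma}dt\int_J|t|^\gamma|\partial_1u(t,x')|^2dt ,$$
and the first factor is at most $Ch^{1-\gamma}$. We conclude by averaging in $\tilde x_1$ and integrating in $(x_1,x')$. ∎

## 4. The Nash equilibrium and its characterization

We follow the operator approach of [10, 3]. Let $\ell_iv$ be the restriction to $\omega_d\times(0,T)$ of the solution of $y'+Ay=v1_{\omega_i}$, $y(0)=0$. Define
$$(\mathbf Rv)_i=\frac{\mu_i}{\alpha_i}v_i+\ell_i^*(\ell_1v_1+\ell_2v_2),\qquad i=1,2 .$$
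We have $\langle\mathbf Rv,v\rangle=\sum_i\frac{\mu_i}{\alpha_i}\|v_i\|_{L^2}^2+\|\ell_1v_1+\ell_2v_2\|_{L^2}^2$, so $\mathbf R$ is invertible.

**Proposition 4.1.** *Each leader $f$ has a unique Nash equilibrium. For each $z_T\in\mathbb L^2$, the system*
$$
\begin{cases}
-z'+A^*z=1_{\omega_d}(\alpha_1\psi^1+\alpha_2\psi^2),&z(T)=z_T,\\
(\psi^i)'+A\psi^i=-\mu_i^{-1}1_{\omega_i}z,&\psi^i(0)=0,\quad i=1,2,
\end{cases}\tag{4.1}
$$
*has a unique solution. The equilibrium state satisfies*
$$\langle y(T),z_T\rangle=\langle Y_0,z(0)\rangle+\int_0^T\!\!\int_\omega fz-\sum_i\alpha_i\int_0^T\!\!\int_{\omega_d}y_{i,d}\psi^i .\tag{4.2}$$

*Proof.* Let $y^0$ be the state with leader $f$ and $v_1=v_2=0$. By convexity, $v$ is an equilibrium if and only if $(\mathbf Rv)_i=\ell_i^*(y_{i,d}-y^0)$ for $i=1,2$. This proves the first claim. Equivalently, $v_i=-\mu_i^{-1}\pi^i|_{\omega_i}$, where
$$-(\pi^i)'+A^*\pi^i=\alpha_i(y-y_{i,d})1_{\omega_d},\qquad\pi^i(T)=0 .$$

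Let $z^0$ solve the homogeneous backward equation with final value $z_T$. In terms of $w_i=-\frac{\alpha_i}{\mu_i}z|_{\omega_i}$, system (4.1) reads $(\mathbf Rw)_i=-z^0|_{\omega_i}$. This proves the second claim.

Pairing the equations of $y$ and $z$ gives
$$\langle y(T),z_T\rangle-\langle Y_0,z(0)\rangle=\int_0^T\!\!\int_\omega fz+\sum_i\int_0^T\Big(\int_{\omega_i}v_iz-\alpha_i\int_{\omega_d}y\psi^i\Big).$$
Pairing those of $\pi^i$ and $\psi^i$ gives $\int_0^T\!\int_{\omega_i}v_iz=\alpha_i\int_0^T\!\int_{\omega_d}(y-y_{i,d})\psi^i$. Identity (4.2) follows. ∎

## 5. Carleman estimates and controllability

### 5.1. Weighted estimates

In this subsection time runs over $\mathbb T=\mathbb R/\mathbb Z$, and $\iint$ includes integration in time. If no domain or measure is indicated, it means $\int_{\mathbb T}\int_\Omega dx\,dt$. **In case (II), all functions in this subsection are independent of time.**

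Fix balls $\omega_0\Subset\omega'\Subset\omega\cap\omega_d$. By [13, Lemma 1.1], there is $\eta_0\in C^\infty(\overline\Omega)$ which is positive in $\Omega$, vanishes on $\Gamma$, and has all its critical points in an open set $\omega_{00}\Subset\omega_0$. Put $\eta=e^{\lambda\eta_0}-1$. This function is comparable to $d$.

In case (I), set $\beta=0$ and $r\equiv1$. In case (II), let $0<\beta\le\beta_0\le1/2$ and $0<r_0\le1$, and set $r=(q+r_0^2)^{1/2}$. Here $q$ is a fixed smooth function on $\overline\Omega$, equal to $|x-x_*|^2$ near each $x_*\in\Sigma$ and positive elsewhere. In both cases $r\le C$, $\eta\le Cr$ and $|\nabla^jr|\le Cr^{1-j}$ for $j\le3$.

For $s\ge1$ define
$$\tau=sr^{-\beta},\qquad\phi_0=K\beta sr^{1-\beta},\qquad\phi=\tau\eta+\phi_0,\qquad p=\tau(1+\beta/r).$$
Once $\lambda$ and $K$ are fixed, differentiation gives the following bounds, with constants independent of $s,\beta,r_0$:
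$$
\begin{gathered}
0\le\phi_0\le\phi\le Cs,\qquad|\nabla\phi|\le C\tau,\qquad|\nabla\phi_0|\le C\beta\tau,\\
|\nabla\tau|+|\nabla^2\phi|+|\nabla^2\phi_0|\le Cp,\qquad|\nabla^3\phi|+|\nabla p|\le Cp/r .
\end{gathered}\tag{5.1}
$$
For a function $g$, write $\mathcal H_g(\xi)=\nabla^2g\,\mathcal A\xi\cdot\mathcal A\xi$. Let $X=\mathcal A\nabla\phi$ and $\mathbf e=\nabla\phi/|\nabla\phi|_{\mathcal A}$. The next lemma is a quantitative form of Hörmander's pseudoconvexity [14].

**Lemma 5.1.** *Given $C_1$, one can fix $\lambda,K,\beta_0$ so that, in $\overline\Omega\setminus\omega_{00}$, we have $X\cdot\nabla\eta\ge c\tau$ and*
$$\mathcal H_\phi(\xi)+\mathcal H_\phi(\mathbf e)\ge C_1|\nabla\phi|+2p .\tag{5.2}$$
*In case* (I), *this holds whenever $|\xi|_{\mathcal A}=1$. In case* (II), *it holds whenever $|\xi|_{\mathcal A}=1$ and $\mathcal A\xi\cdot\mathbf e=0$.*

*Proof.* We have $\nabla^2\eta=\lambda e^{\lambda\eta_0}(\lambda\nabla\eta_0\otimes\nabla\eta_0+\nabla^2\eta_0)$. With $\mathbf e_0=\nabla\eta/|\nabla\eta|_{\mathcal A}$, we can thus fix $\lambda$ so that
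$$\mathcal H_\eta(\xi)+\mathcal H_\eta(\mathbf e_0)\ge C_1|\nabla\eta|+3$$
outside $\omega_{00}$, for $|\xi|_{\mathcal A}=1$. This proves case (I).

In case (II), the bound $\eta\le Cr$ gives, for $K\ge1$,
$$\frac{\nabla\phi}\tau=\nabla\eta+O(K\beta),\qquad\frac{\nabla^2\phi}\tau=\nabla^2\eta+K\beta(1-\beta)\nabla^2r+O\Big(\frac{\beta+K\beta^2}r\Big).$$
Near $\Sigma$ we have $\nabla^2r=r^{-1}(I-\nabla r\otimes\nabla r)\ge0$. The sum $\mathcal H_r(\xi)+\mathcal H_r(\mathbf e)$ is unchanged when the $\mathcal A$-orthonormal pair $(\xi,\mathbf e)$ is rotated in its plane. After a rotation, $\mathcal A\xi\cdot\nabla r=0$, so the sum is at least $c/r$. This is where we use that $\Sigma$ is finite. Away from $\Sigma$ the Hessian of $r$ is bounded, so the sum is at least $c/r-C$ everywhere.

For small $K\beta$ we have $|\mathbf e-\mathbf e_0|\le CK\beta$, and hence
$$\frac{\mathcal H_\phi(\xi)+\mathcal H_\phi(\mathbf e)-C_1|\nabla\phi|}\tau\ge3-CK\beta+\frac\beta r\Big(\frac{cK}2-C-CK\beta\Big).$$
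Choose $K$ large and then $\beta_0$ small. ∎

We now prove a bulk estimate with a source in divergence form, of the type introduced in [15]. The term $\tau^2\eta^{-2}v^2$ on its left side will locate the boundary layer at depth $1/\tau$.

**Lemma 5.2.** *There are $R_0,C$, independent of $s,\beta,r_0$, with the following property. Assume $\tau r\ge R_0$ in $\overline\Omega$. If $v\in L^2(\mathbb T;H_0^1(\Omega))$ satisfies $\pm\partial_tv+Lv=F+\operatorname{div}G$ with $F,G\in L^2$, then*
$$
\begin{aligned}
\iint e^{2\phi}\Big(p|\nabla v|^2+p\tau^2v^2+\frac{\tau^2}{\eta^2}v^2\Big)\le{}&C\iint e^{2\phi}(F^2+\tau^2|G|^2)\\
&+C\iint_{\omega_0}e^{2\phi}(\tau^2|\nabla v|^2+\tau^4v^2).
\end{aligned}\tag{5.3}
$$

*Proof.* Throughout we use $p\le C\tau^2/R_0$.

*Step 1: $G=0$, the first two terms.* In this case $v\in L^2(\mathbb T;H^2)\cap H^1(\mathbb T;L^2)$. Set $w=e^\phi v$, $Q=|\nabla\phi|^2_{\mathcal A}$ and
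$$\mathcal Sw=Lw+Qw,\qquad\mathcal Tw=\pm\partial_tw-2X\cdot\nabla w-nw,\qquad n=\operatorname{tr}(\mathcal A\nabla^2\phi)+2n_0 .$$
The function $n_0$, chosen below, will satisfy $|n_0|\le Cp$ and $|\nabla n_0|\le Cp/r$. Then $\mathcal Sw+\mathcal Tw=e^\phi F+O(p)w$.

By periodicity, $\iint\mathcal Sw\,\partial_tw=0$. Integration by parts gives
$$
\begin{aligned}
-2\iint\mathcal Sw\,X\cdot\nabla w={}&\iint\Big(2\mathcal H_\phi(\nabla w)+2\mathcal H_\phi(\nabla\phi)w^2-\operatorname{tr}(\mathcal A\nabla^2\phi)\big(|\nabla w|_{\mathcal A}^2-Qw^2\big)+\mathcal Z\Big)\\
&-\iint_\Gamma(X\cdot\nu)|\nabla w|^2_{\mathcal A}\,d\sigma\,dt,\\
-\iint\mathcal Sw\,nw={}&\iint\Big(n\big(|\nabla w|^2_{\mathcal A}-Qw^2\big)+w\,\mathcal A\nabla n\cdot\nabla w\Big).
\end{aligned}
$$
Here $\mathcal Z$ collects the terms containing $\nabla\mathcal A$. Thus $|\mathcal Z|\le C_1|\nabla\phi|(|\nabla w|^2_{\mathcal A}+Qw^2)$, with $C_1$ depending only on $\mathcal A$. We use this $C_1$ in Lemma 5.1.

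Since $X\cdot\nabla\eta>0$ on $\Gamma$, we have $X\cdot\nu<0$ there. Therefore
$$
\begin{aligned}
\iint\mathcal Sw\,\mathcal Tw\ge{}&\iint\big[2\mathcal H_\phi(\nabla w)+(2n_0-C_1|\nabla\phi|)|\nabla w|_{\mathcal A}^2\big]\\
&+\iint\big[2\mathcal H_\phi(\nabla\phi)-(2n_0+C_1|\nabla\phi|)Q\big]w^2-\frac C{R_0}\iint p\tau|w||\nabla w| .
\end{aligned}
$$
Take $n_0=\mathcal H_\phi(\mathbf e)-\frac12C_1|\nabla\phi|-p$, multiplied by a fixed cutoff which vanishes near $\overline{\omega_{00}}$ and equals one outside $\omega_0$. The required bounds on $n_0$ follow from (5.1).

Outside $\omega_0$ the second bracket equals $2pQ\ge cp\tau^2$. In case (I), the first bracket is at least $2p|\nabla w|^2_{\mathcal A}$ there, by (5.2). In case (II), it is a quadratic form of size $O(p)$ which has this lower bound on the $\mathcal A$-orthogonal complement of $\mathbf e$. Hence it is at least
$$p|\nabla w|^2_{\mathcal A}-Cp\tau^{-2}(X\cdot\nabla w)^2\ge p|\nabla w|^2_{\mathcal A}-\frac C{R_0}\big(|\mathcal Tw|^2+p^2w^2\big),$$
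where we used $\partial_tw=0$. In $\omega_0$, all terms are $O(p(|\nabla w|^2+\tau^2w^2))$.

Now $|\mathcal Sw+\mathcal Tw|^2\ge|\mathcal Tw|^2+2\mathcal Sw\,\mathcal Tw$. For large $R_0$ we obtain
$$\iint\big(|\mathcal Tw|^2+p|\nabla w|^2+p\tau^2w^2\big)\le C\iint e^{2\phi}F^2+C\iint_{\omega_0}p(|\nabla w|^2+\tau^2w^2).\tag{5.4}$$

*Step 2: $G=0$, the third term.* By Hardy's inequality, $w/\eta\in L^2$, and we may integrate by parts:
$$-\iint\mathcal Tw\,\frac{\tau w}\eta=\iint\Big(\frac{\tau X\cdot\nabla\eta}{\eta^2}+\frac{n\tau-\operatorname{div}(\tau X)}\eta\Big)w^2 .$$
Since $|n\tau-\operatorname{div}(\tau X)|\le Cp\tau$, Lemma 5.1 and Young's inequality give
$$\iint\frac{\tau^2}{\eta^2}w^2\le C\iint(|\mathcal Tw|^2+p^2w^2)+C\iint_{\omega_0}\tau^2w^2 .$$
Together with (5.4), this proves (5.3) for $G=0$.

*Step 3: general $G$.* Let $\tilde v\in L^2(\mathbb T;H_0^1)$ solve $\pm\partial_t\tilde v+L\tilde v-C_2\tau^2\tilde v=\operatorname{div}G$. It is independent of time if $G$ is. Test with $\tau^2e^{2\phi}\tilde v$ and use $|\nabla(\tau^2e^{2\phi})|\le C\tau^3e^{2\phi}$. For a large fixed $C_2$ we get
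$$\iint e^{2\phi}(\tau^2|\nabla\tilde v|^2+\tau^4\tilde v^2)\le C\iint e^{2\phi}\tau^2|G|^2 .$$
By Hardy's inequality for $\tau e^\phi\tilde v$, the same quantity bounds the left side of (5.3) for $\tilde v$. It remains to apply Steps 1 and 2 to $v-\tilde v$, whose source is $F-C_2\tau^2\tilde v$. ∎

The main estimate concerns systems with any number of components. Let $u=(u_j)_{j\le J}$, with $u_j\in L^2(\mathbb T;\mathbb V)$, satisfy
$$\pm\langle\partial_tu_j,v\rangle+\int\mathbf A_jDu_j\cdot Dv\,dm=\int(F_jv+G_j\cdot Dv)\,dm,\qquad v\in\mathbb V.\tag{5.5}$$
The sign may depend on $j$. In $\Omega$ we require $\mathbf A_j=\mathcal A$. On $\Gamma\times\mathbb T$, the matrix $\mathbf A_j$ is measurable, with $\mathbf A_j\xi\cdot\xi\ge|\xi|^2/C_0$ and $|\mathbf A_j|\le C_0$. With Euclidean norms in $j$, we assume that
$$|F|\le2\Lambda|u|+C_0|Du|+g,\qquad|G|\le C_0|u|,\qquad0\le g\in L^2(\mathbb T;\mathbb L^2).\tag{5.6}$$

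**Proposition 5.3.** *There are $\theta\in(2/3,1)$, $C$ and $\Lambda_0$, independent of $J$, such that for $\Lambda\ge\Lambda_0$,*
$$\|u\|_{L^2(\mathbb T;\mathbb L^2)}\le e^{C\Lambda^\theta}\big(\|u\|_{L^2(\omega'\times\mathbb T)}+\|g\|_{L^2(\mathbb T;\mathbb L^2)}\big).$$

*Proof.* We shall choose, in this order, a large $R\ge R_0$, a small $\varepsilon\le1/8$, a large $M$, and in case (II) a small $\beta$. The constants $C,c$ do not depend on $\varepsilon,M,\beta,\Lambda,J$. The symbol $o(1)$ refers to $\Lambda\to\infty$ with the other parameters fixed.

Put $s=\Lambda^\theta$, where $\theta\in(2/3,1)$ and a weight $E$ are defined as follows.

* In case (I), take $\theta(2-\gamma)>1$ and $E=s^{2-\gamma}$.
* In case (II), take $\theta(1+\frac\beta{2\gamma})>1$ and $E=\tau+\beta\tau^2r^\gamma$. Define $r_0$ by $\beta sr_0^{1-\beta}=R$, so that $\beta\tau r\ge R$.

For large $\Lambda$, Lemma 5.2 applies and $cs\le\tau\le s^2$. In case (II), we have $E\ge s^{1+\beta/(2\gamma)}$ where $r\le s^{-1/(2\gamma)}$, and $E\ge c\beta s^{3/2}$ elsewhere. Thus in both cases
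$$\Lambda=o(\min E),\qquad\Lambda^2=o(s^3).\tag{5.7}$$
Define
$$\mathcal N=\iint_\Gamma e^{2\phi_0}E|u|^2d\sigma\,dt+\frac1M\iint e^{2\phi_0}E\tau|u|^2,\qquad\mathcal D=\iint_{\overline\Omega}e^{2\phi_0}|Du|^2dm\,dt .$$
We write $\mathcal R$ for any quantity bounded by
$$e^{Cs}\Big(\iint_{\omega_0}(|u|^2+|\nabla u|^2)+\iint_{\overline\Omega}g^2\,dm\,dt\Big).$$

*Step 1: concentration in a boundary layer.* Let $n_1=(E\tau^{-3})^{1/2}$ and $\zeta=\chi(\tau\eta)n_1$. Here $\chi$ is a smooth cutoff, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. In $\Omega$, the components of $v=\zeta u$ satisfy $\pm\partial_tv-Lv=\tilde F-\operatorname{div}\tilde G$, with
$$\tilde F=\zeta F+G\cdot\nabla\zeta+uL\zeta,\qquad\tilde G=\zeta G+2u\,\mathcal A\nabla\zeta .$$
In case (I), $n_1$ is constant. In case (II), $|\nabla^jn_1|\le Cr^{-j}n_1$ for $j\le2$, and $r^{-2}\le p/R$. Where $\tau\eta\le1$, we have $|\nabla^j\zeta|\le C\tau^jn_1$ for $j\le2$. Hence, with $C$ independent of $R$,
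$$|\tilde F|^2+\tau^2|\tilde G|^2\le C\Big(|\nabla v|^2+\Big(\Lambda^2+\tau^2+\frac{p\tau^2}R\Big)|v|^2+n_1^2g^2+E\tau|u|^21_{\{\tau\eta\le1\}}\Big).$$
Apply (5.3) to each component and sum. Fix $R$ large; from now on $C$ may depend on it. By (5.7), the terms in $v$ are absorbed for large $\Lambda$. The third term of (5.3) then gives
$$\iint_{\{\tau\eta\ge1\}}\frac{e^{2\tau\eta}}{(\tau\eta)^2}\,e^{2\phi_0}E\tau|u|^2\le CM\mathcal N+\mathcal R .$$
Since $\eta\ge cd$, for large $M$ we get
$$\frac1M\iint_{\{\tau d\ge M/2\}}e^{2\phi_0}E\tau|u|^2\le Ce^{-cM}\mathcal N+\mathcal R .\tag{5.8}$$

*Step 2: an estimate on one cell.* For $(x_0,t_0)\in\Gamma\times\mathbb T$, put
$$\delta=M/\tau(x_0),\qquad h=\delta/\varepsilon,\qquad P=P(x_0,h).$$
Then $h=o(1)$ and $\Lambda h^2=o(1)$. Let $\mathcal C_l=B(x_0,lh)\times(t_0-lh^2,t_0+lh^2)$. Let $\mathcal C_*=\mathcal C_{l_*}$, where $l_*$ is a large constant determined by Lemma 3.1. Set
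$$\mathcal M(\mathcal C)=\iint_{\mathcal C}|u|^2d\sigma\,dt+\frac1\delta\iint_{\mathcal C}|u|^2dx\,dt,\qquad\mathcal E=\varepsilon\mathcal M(\mathcal C_*)+\iint_{\mathcal C_*}\Big(\frac{|Du|^2}P+g^2\Big)dm\,dt .$$
We claim that, for small $\varepsilon$ and large $\Lambda$,
$$\mathcal M(\mathcal C_1)\le\frac C\delta\iint_{\mathcal C_1\cap\{d>\delta\}}|u|^2dx\,dt+C\mathcal E .\tag{5.9}$$

We first compare $u$ with a constant, using weighted means as in [21]. Let $\chi_1(x)$ be a standard cutoff, equal to one on $B(x_0,2h)$ and supported in $B(x_0,3h)$. Put $\hat u(t)=\int u\chi_1\,dm/\int\chi_1\,dm$. The denominator is comparable to $h^{N-1}$, so testing (5.5) with $\chi_1$ gives
$$h^{N-1}|\hat u'|^2\le C\int_{B(x_0,3h)}\big(|F|^2+h^{-2}|Du|^2+h^{-2}|G|^2\big)dm .$$
Let $\bar u$ be the mean of $\hat u$ over $|t-t_0|<2h^2$, and let $w=u-\bar u$. Apply Lemma 3.1 to $u-\hat u$, and Poincaré's inequality in time to $\hat u-\bar u$. Since $h^2\le C/P$, this yields
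$$\iint_{\mathcal C_2}|w|^2dm\,dt\le C\iint_{\mathcal C_*}\Big(\frac{|Du|^2}P+h^4|F|^2+h^2|G|^2\Big)dm\,dt\le C\mathcal E .\tag{5.10}$$

Next we carry this information from $\Gamma$ into the layer. Let $\chi_2(x,t)$ be a standard parabolic cutoff, equal to one on $\mathcal C_1$ and supported in $\mathcal C_2$. Put
$$\zeta_1=\delta(1-e^{-d/\delta})\chi_2,\qquad\varpi=e^{-d/\delta}+\varepsilon .$$
Then
$$0\le\zeta_1\le h\varpi,\qquad|\nabla\zeta_1|\le C\varpi,\qquad-(L\zeta_1\pm\partial_t\zeta_1)\ge\frac c\delta e^{-d/\delta}\chi_2-\frac{C\varpi}h .$$
Test (5.5) with $\zeta_1w_j$, which vanishes on $\Gamma$:
$$
\begin{aligned}
&\iint\Big(\zeta_1|\nabla w_j|^2_{\mathcal A}-\frac12(L\zeta_1\pm\partial_t\zeta_1)w_j^2\Big)\\
&\qquad=-\frac12\iint_\Gamma w_j^2\,\partial^{\mathcal A}_\nu\zeta_1\,d\sigma\,dt+\iint\big(\zeta_1F_jw_j+G_j\cdot\nabla(\zeta_1w_j)\big).
\end{aligned}
$$
By Young's inequality,
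$$\frac1\delta\iint_{\mathcal C_1\cap\{d<2\delta\}}|w|^2dx\,dt\le C\iint_{\mathcal C_2}|w|^2d\sigma\,dt+C\iint_{\mathcal C_2}\Big(\frac\varpi h|w|^2+h^3|F|^2+h|G|^2\Big)dx\,dt .$$
On the right we use (5.10), (5.6) and $|w|^2\le2|u|^2+2|\bar u|^2$. We also use $h^{-1}=\varepsilon/\delta$ and $\iint_{\mathcal C_2}\varpi\,dx\,dt\le C\varepsilon h^{N+2}$. The result is
$$\frac1\delta\iint_{\mathcal C_1\cap\{d<2\delta\}}|w|^2dx\,dt\le C\varepsilon h^{N+1}|\bar u|^2+C\mathcal E .\tag{5.11}$$

The set $\mathcal C_1\cap\{\delta<d<2\delta\}$ has measure at least $c\delta h^{N+1}$. Integrate $|\bar u|^2\le2|u|^2+2|w|^2$ over it and use (5.11). For small $\varepsilon$, this bounds $h^{N+1}|\bar u|^2$ by the right side of (5.9). Writing $u=w+\bar u$ and using (5.10) and (5.11) once more proves (5.9).

*Step 3: summation.* In case (I), the functions $r,\tau,E,\phi_0$ are constant. In case (II), we have $h/r(x_0)\le M\beta/(\varepsilon R)$, and $|\nabla\phi_0|\le C\beta\tau$. If $\beta\le c\varepsilon/M$, each of $r,\tau,E,e^{\phi_0}$ therefore stays within a factor 2 of its value at $x_0$ on $B(x_0,l_*h)$.

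We also have
$$E(x_0)\le C(M/\varepsilon)^2P(x_0,h).\tag{5.12}$$
This is immediate in case (I). In case (II), the bounds $r^\gamma\le C(\kappa+r_0)$ and $\beta\tau r_0\le R$ give $E\le C(\tau+\kappa\tau^2)$ on $\Gamma$, and (5.12) follows.

By Vitali's lemma, choose points $x_i\in\Gamma$, with associated radii $h_i$, such that the balls $B(x_i,h_i/10)$ are disjoint and the balls $B(x_i,h_i/2)$ cover $\Gamma$. Intersecting balls $B(x_i,l_*h_i)$ have comparable radii, so their overlap is bounded.

The balls $B(x_i,h_i)$ cover $\{\tau d<M\}$. Indeed, let $x$ be in this set and let $x'\in B(x_i,h_i/2)$ be its nearest boundary point. In case (II), $d(x)\le M\beta r(x)/R$. Thus in both cases $\tau(x_i)\le2\tau(x')\le4\tau(x)$, and $d(x)<4\varepsilon h_i\le h_i/2$.

For each $i$, cover $\mathbb T$ by equally spaced intervals of length $2h_i^2$ with bounded overlap. Multiply (5.9) by $(e^{2\phi_0}E)(x_i)$ and sum over all cells. With (5.8) and (5.12), we get
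$$\mathcal N\le C(e^{-cM}+\varepsilon)\mathcal N+C(M/\varepsilon)^2\mathcal D+\mathcal R .$$
Fix $\varepsilon$ and $M$ so that the first term is absorbed. Then
$$\mathcal N\le C(M/\varepsilon)^2\mathcal D+\mathcal R .\tag{5.13}$$

*Step 4: the energy estimate.* Test (5.5) with $e^{2\phi_0}u_j$. The time derivative disappears by periodicity, so
$$\mathcal D\le C\iint_{\overline\Omega}e^{2\phi_0}\big(|D\phi_0|^2+\Lambda\big)|u|^2dm\,dt+\mathcal R .$$
In case (I), $\phi_0=0$. In case (II),
$$|D\phi_0|^2\le C\beta^2\tau^2\le C\beta E\tau\ \text{ in }\Omega,\qquad|D\phi_0|^2\le C\beta^2\kappa\tau^2\le C\beta E\ \text{ on }\Gamma .$$
By (5.7), it follows that $\mathcal D\le(CM\beta+o(1))\mathcal N+\mathcal R$. Fix $\beta$ small in terms of $\varepsilon$ and $M$. Then (5.13) gives $\mathcal N\le\mathcal R$ for large $\Lambda$.

Finally, $\|u\|^2_{L^2(\mathbb T;\mathbb L^2)}\le\mathcal N$ for large $\Lambda$. Testing (5.5) with $\chi^2u_j$, where $\chi\in C_c^\infty(\omega')$ equals one on $\omega_0$, gives $\iint_{\omega_0}|\nabla u|^2\le C\iint_{\omega'}(\Lambda|u|^2+g^2)$. The proposition follows. ∎

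### 5.2. Observability and proof of Theorem 2.1

For a solution of (4.1), put $\psi=\alpha_1\psi^1+\alpha_2\psi^2$, $U=(z,\psi)$ and $c_*=\sum_i\frac{\alpha_i}{\mu_i}1_{\omega_i}$. Then
$$-z'+A^*z=1_{\omega_d}\psi,\qquad\psi'+A\psi=-c_*z .\tag{5.14}$$
We pass through an interpolation inequality, in the spirit of [19, 2]. As in [2], analyticity in time is used, but only in case (II).

**Lemma 5.4.** *There are $\vartheta\in(0,1)$ and $C,k>0$ such that, for every interval $I=(t_0-\delta,t_0+\delta)\subset(0,T)$ with $\delta\le1/2$,*
$$\|U(t_0)\|\le e^{C\delta^{-k}}\|z\|_{L^2(\omega\times I)}^\vartheta\,S^{1-\vartheta},\qquad S=\sup_I\|U\| .$$

*Proof.* Let $I'=(t_0-\delta/2,t_0+\delta/2)$ and $O=\|U\|_{L^2(\omega'\times I')}$. Note that $O\le S$.

*Step 1: elimination of $\psi$ from the observation.* Take a cutoff $\zeta\in C_c^\infty((\omega\cap\omega_d)\times I)$ equal to one on $\omega'\times I'$. Test the two equations (5.14) with $\zeta\psi$ and $\zeta z$, respectively, and subtract:
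$$\int_I\!\int_\Omega\zeta(\psi^2+c_*z^2)=\int_I\!\int_\Omega z\big((\partial_t\zeta-L\zeta+B\cdot\nabla\zeta)\psi-2\mathcal A\nabla\zeta\cdot\nabla\psi\big).$$
The energy estimate on $I$ gives $\|\nabla\psi\|_{L^2(\Omega\times I)}\le CS$. Hence
$$O^2\le C\delta^{-1}\|z\|_{L^2(\omega\times I)}S .\tag{5.15}$$

*Step 2.* We show that there is $\vartheta_1\in(0,1]$ such that, for $\Lambda\ge C/\delta$,
$$\|U(t_0)\|\le e^{C\Lambda^\theta}\big(O^{\vartheta_1}S^{1-\vartheta_1}+e^{-c\Lambda\delta}S\big).\tag{5.16}$$

*Case* (I). Let $u=\chi(t)e^{-\Lambda|t-t_0|}U$, where the cutoff $\chi\in C_c^\infty(I')$ equals one for $|t-t_0|\le\delta/4$. Extend $u$ by zero to an interval of length one, and then periodically. Take the identity as the surface matrix $\mathbf A_j$ outside $I'$. Then (5.5) and (5.6) hold with $g=|\chi'|e^{-\Lambda\delta/4}|U|$. The energy identity gives
$$\|u(t_0)\|^2\le C\Lambda\|u\|^2_{L^2(\mathbb T;\mathbb L^2)}+C\|g\|^2_{L^2(\mathbb T;\mathbb L^2)} .$$
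Proposition 5.3 now yields (5.16) with $\vartheta_1=1$.

*Case* (II). Taking real and imaginary parts of $\langle(i\xi+A)v,v\rangle$ gives
$$|\xi|\,\|v\|\le C\|(i\xi+A)v\|+C\|v\|,\qquad\xi\in\mathbb R,$$
and the same holds for $A^*$. Apply this to the Fourier transform in time of a cutoff of $U$. If an interval $I_2\subset I$ contains the $l$-neighborhood of an interval $I_1$, we get
$$\|\partial_tU\|_{L^2(I_1;\mathbb L^2)}\le Cl^{-1}\|U\|_{L^2(I_2;\mathbb L^2)} .$$
Difference quotients of $U$ also solve (5.14). By local energy estimates, $\partial_tU$ belongs to $L^2_{\rm loc}(I;\mathbb V^2)$ and is again a solution. Iteration with $l=\delta/(2j)$ gives $\|\partial_t^jU\|_{L^2(I';\mathbb L^2)}\le(Cj/\delta)^j\delta^{1/2}S$ for $j\ge1$. Thus $U$ is smooth in time with values in $\mathbb V^2$. It also extends holomorphically, with $\|U(t)\|\le CS$, to a disc $|t-t_0|<4\delta_1$, where $\delta_1=c\delta\le\delta/8$.

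For real $t$ with $|t-t_0|\le\delta_1$,
$$\|U(t)\|^2_{L^2(\omega')}\le\frac{O^2}{2\delta_1}+2O\|\partial_tU\|_{L^2(I';\mathbb L^2)}\le C\delta^{-1}OS .$$
Apply the two-constants theorem to the subharmonic function $\log\|U(t)\|_{L^2(\omega')}$ in the disc slit along this segment. For an absolute $\vartheta_1>0$ and all complex $t$ with $|t-t_0|\le\delta_1$, we get $\|U(t)\|_{L^2(\omega')}\le C\delta^{-1/2}O^{\vartheta_1}S^{1-\vartheta_1}$.

Let $n=\lfloor\Lambda\delta_1/e\rfloor\ge1$ and $U_j=\Lambda^{-j}\partial_t^jU(t_0)$. For $j\le n$, Cauchy's estimates give
$$\|U_j\|_{L^2(\omega')}\le Ce^{-j}\delta^{-1/2}O^{\vartheta_1}S^{1-\vartheta_1},\qquad\|U_j\|\le Ce^{-j}S .$$
Differentiate (5.14) $j$ times at $t_0$ and multiply by $\Lambda^{-j}$. This gives stationary equations for $U_j$ in which the time derivative is replaced by $\Lambda U_{j+1}$. Hence $u=(U_0,\dots,U_{n-1})$ is a time-independent solution of (5.5) and (5.6), with $g=\Lambda|U_n|$. Proposition 5.3 is uniform in the number of components, so it gives (5.16).

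*Step 3: choice of $\Lambda$.* Let $k=\theta/(1-\theta)$. Young's inequality gives $C\Lambda^\theta\le c\Lambda\delta/2+C\delta^{-k}$. We may assume $S>0$, and we put $\epsilon_0=\|z\|_{L^2(\omega\times I)}/S\le1$. By (5.15) and (5.16),
$$\|U(t_0)\|\le e^{C\delta^{-k}}S\big(e^{c\Lambda\delta/2}\epsilon_0^{\vartheta_1/2}+e^{-c\Lambda\delta/2}\big).$$
Choose $\Lambda\delta=C+\frac{\vartheta_1}{2c}\log(1/\epsilon_0)$, or let $\Lambda\to\infty$ if $\epsilon_0=0$. The lemma follows with $\vartheta=\vartheta_1/4$. ∎

**Proposition 5.5.** *There are $C,K_1>0$ such that, with $\rho(t)=\exp(K_1(T-t)^{-k})$, every solution of* (4.1) *satisfies*
$$\|z(0)\|^2+\sum_{i=1}^2\int_0^T\rho^{-2}\|\psi^i\|^2dt\le C\int_0^T\!\!\int_\omega z^2 .\tag{5.17}$$

*Proof.* Put $Z=\|z\|_{L^2(\omega\times(0,T))}$, $l(t)=\min(t,T-t)$ and
$$W=\sup_{0<t<T}e^{-K_1l(t)^{-k}}\|U(t)\|<\infty .$$
Fix $\varepsilon\le\min(1/2,1/T)$ such that $(1-\vartheta)(1-\varepsilon)^{-k}\le1-\vartheta/2$. Apply Lemma 5.4 with $\delta=\varepsilon l(t_0)$. Since $l\ge(1-\varepsilon)l(t_0)$ on $I$,
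$$e^{-K_1l(t_0)^{-k}}\|U(t_0)\|\le\exp\big((C\varepsilon^{-k}-K_1\vartheta/2)\,l(t_0)^{-k}\big)Z^\vartheta W^{1-\vartheta}.$$
For large $K_1$, this implies $W\le Z$.

To reach $t=0$, observe that (5.14) gives
$$\frac d{dt}\langle z,\psi\rangle=-\int_{\omega_d}\psi^2-\int_\Omega c_*z^2 .$$
As $\psi(0)=0$, we get $\int_0^{T/2}\!\int_{\omega_d}\psi^2\le\|U(T/2)\|^2$. The backward energy estimate then yields $\sup_{[0,T/2]}\|z\|\le C\|U(T/2)\|\le CZ$.

Therefore $\|z(t)\|\le C\rho(t)Z$ on $[0,T)$. Since $\rho$ is increasing, we also have $\|\psi^i(t)\|\le C\sup_{[0,t]}\|z\|\le C\rho(t)Z$. This proves (5.17). ∎

*Proof of Theorem 2.1.* By (5.17), the linear form
$$z|_{\omega\times(0,T)}\longmapsto-\langle Y_0,z(0)\rangle+\sum_i\alpha_i\int_0^T\!\!\int_{\omega_d}y_{i,d}\psi^i$$
is well defined on the space of restrictions of solutions of (4.1). Its norm is at most $C(\|Y_0\|+\sum_i\|\rho y_{i,d}\|_{L^2})$. Let $f$ be its Riesz representative in the closure of that space. Then (4.2) gives $y(T)=0$. Any other leader with this property differs from $f$ by a function orthogonal to the space, so $f$ has minimal norm. ∎

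### 5.3. Lack of null controllability

We compare dissipation and observation along a sequence of eigenfunctions, as is done for Grushin operators in [4].

*Proof of Theorem 2.2.* Here $A$ defines a nonnegative self-adjoint operator on the complexification of $\mathbb L^2$, with compact resolvent. It commutes with rotations of the $(x_1,x_2)$-plane. Let $\varphi$ be the polar angle in that plane. Let $\lambda_n$ be the lowest eigenvalue of $A$ on functions whose dependence on $\varphi$ is $e^{in\varphi}$, and let $u_n$ be a corresponding eigenfunction with $\|u_n\|=1$.

The circle $\Sigma_1=\Gamma\cap(\mathbb R^2\times\{0\})$ lies in $\Sigma$. Consider $w_n=e^{in\varphi}\chi(n\operatorname{dist}(x,\Sigma_1))$, where $\chi\in C_c^\infty(-1,1)$ equals one near zero. For large $n$,
$$\|w_n\|^2\ge cn^{2-N},\qquad\int_\Omega|\nabla w_n|^2\le Cn^{3-N},\qquad\int_\Gamma\kappa|\nabla_\Gamma w_n|^2\le Cn^{4-N-\gamma}.$$
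Since $\gamma\ge1$, it follows that $\lambda_n\le C_*n$.

In $\Omega$ we have $\Delta u_n+\lambda_nu_n=0$. The expansion of $u_n$ in spherical harmonics contains only degrees $l\ge n$. Each radial coefficient $g$ satisfies $g(0)=0$ and
$$g''+\frac{N-1}\varrho g'=\Big(\frac{l(l+N-2)}{\varrho^2}-\lambda_n\Big)g,\qquad0<\varrho<1 .$$
For large $n$ we have $\lambda_n\le3n^2/4$. Then the coefficient on the right is positive and $\varrho^{n/2}$ is a supersolution. The maximum principle gives $|g(\varrho)|\le\varrho^{n/2}|g(1)|$. Consequently $\|u_n\|_{L^2(|x|<\varrho_0)}\le\varrho_0^{n/2}$.

Suppose that every initial state can be steered to zero by a source supported in $\{|x|<\varrho_0\}$. By the standard duality [9, Theorem 2.44],
$$\|e^{-TA}u\|^2\le C\int_0^T\|e^{-tA}u\|^2_{L^2(|x|<\varrho_0)}dt,\qquad u\in\mathbb L^2 .$$
Taking $u=u_n$ gives $e^{-2C_*nT}\le CT\varrho_0^n$ for all large $n$. This is false if $T<\log(1/\varrho_0)/(2C_*)$. ∎

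## 6. A result for quasilinear problems

Our constants involve no derivative of $\mathcal A_\Gamma$, so a fixed point argument applies to large data. Consider the system without followers
$$
\begin{cases}
\partial_ty-\operatorname{div}(\mathcal A\nabla y)=f1_\omega&\text{in }\Omega\times(0,T),\\
\partial_ty_\Gamma-\operatorname{div}_\Gamma\mathcal F(x,t,\nabla_\Gamma y_\Gamma)+\partial^{\mathcal A}_\nu y=0&\text{on }\Gamma\times(0,T),\\
Y(0)=Y_0 ,
\end{cases}\tag{6.1}
$$
with $\mathcal A$ as in (i). The map $\mathcal F(x,t,\cdot):T_x\Gamma\to T_x\Gamma$ is $C^1$, depends measurably on $(x,t)$ and vanishes at zero. Its differential satisfies
$$\mathcal F'\xi\cdot\xi\ge C_0^{-1}|\xi|^2,\qquad|\mathcal F'|\le C_0 .$$
We take $\gamma=0$ in the definition of $\mathbb V$. By the theory of monotone operators [17, Chapter 2], (6.1) has a unique solution $y^f\in L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V')$. For gradient-dependent diffusion in the bulk with static boundary conditions, see [7].

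**Theorem 6.1.** *For every $T>0$, every nonempty open $\omega\Subset\Omega$ and every $Y_0\in\mathbb L^2$, there is $f\in L^2(\omega\times(0,T))$ such that $y^f(T)=0$ and $\|f\|_{L^2}\le C\|Y_0\|$, with $C$ independent of $Y_0$.*

*Proof.* Let $f_n\rightharpoonup f$ in $L^2$. By the Aubin–Lions lemma, $(y^{f_n})$ is relatively compact in $L^2(0,T;\mathbb L^2)$. For each $t$, monotonicity therefore gives
$$\frac12\|(y^{f_n}-y^f)(t)\|^2+c\int_0^t\|D(y^{f_n}-y^f)\|^2\le\int_0^t\!\!\int_\omega(f_n-f)(y^{f_n}-y^f)\longrightarrow0 .$$
Define
$$\mathcal A_\Gamma^f=\int_0^1\mathcal F'(x,t,l\,\nabla_\Gamma y^f)\,dl .$$
This matrix satisfies (2.2) with $\kappa=1$, and $\mathcal A^f_\Gamma\nabla_\Gamma y^f=\mathcal F(x,t,\nabla_\Gamma y^f)$. By the convergence above, $\mathcal A_\Gamma^{f_n}\to\mathcal A_\Gamma^f$ in measure.

Let $C$ be the constant of Theorem 2.1 without followers and with zero targets. By Remark 2.3(a), it is the same for all matrices $\mathcal A_\Gamma^f$. The ball $\mathcal B=\{\|f\|_{L^2}\le C\|Y_0\|\}$ is compact and metrizable for the weak topology. For $f\in\mathcal B$, let $\mathcal K(f)$ be the set of controls in $\mathcal B$ that steer $Y_0$ to zero in the linear system with surface matrix $\mathcal A^f_\Gamma$. This set is convex and nonempty.

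The graph of $\mathcal K$ is closed. Indeed, let $f_n\rightharpoonup f$ and $g_n\rightharpoonup g$ with $g_n\in\mathcal K(f_n)$. Along a subsequence, the corresponding linear states converge weakly in $L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V')$. For each test function $v$, the fields $(\mathcal A_\Gamma^{f_n})^{\top}\nabla_\Gamma v$ converge strongly in $L^2$. We can thus pass to the limit in the equation and in the initial and final conditions, so $g\in\mathcal K(f)$.

The Kakutani–Fan theorem [12] gives $f\in\mathcal K(f)$. By uniqueness, the corresponding linear state is $y^f$. Hence $y^f(T)=0$. ∎

## 7. Conclusion

For a surface matrix of size $\operatorname{dist}(\cdot,\Sigma)^\gamma$, the leader needs no regularity of that matrix. Under the assumptions of Section 2, and for time-independent coefficients, Stackelberg–Nash null controllability holds in all geometries and all times exactly when $\gamma<1$ or $\dim\Sigma=0$.

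Three questions are not settled here. The first is whether isolated zeros of order $\gamma\ge1$ remain harmless for time-dependent coefficients. The second is whether the obstruction of Theorem 2.2 persists without rotational symmetry. The third is what happens in that theorem for large $T$.
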